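\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{Worst-case optimal sampling times for learning control of smooth, partially unknown systems: one input versus two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning controller can be safeguarded by an adaptive control Lyapunov function, provided that sampling is fast enough. The usual analysis asks for a sampling time proportional to the least decay rate $\bar\nu$ of that function outside a core ball. This work determines how far the requirement can be relaxed. The plant is control-affine, has five bounded derivatives, and depends affinely on an unknown parameter from a compact set. The Lyapunov function is parameter independent, has bounded gradient and Hessian, and can be made to decay with bounded inputs. No regularity of a stabilizing feedback is assumed. In the worst case over this class, the largest usable sampling time is of order $\bar\nu^{1/4}$ for one input and of order $\bar\nu^{1/2}$ for two or more. Both orders are attained by an adaptive controller that uses memory, exact state samples and a larger but fixed input bound. Both are unimprovable on polynomial plants, even with a known parameter and unbounded inputs.
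\end{abstract}

\section{Introduction}

Online reinforcement learning does not by itself keep a plant stable. A common remedy is to test each learned action against a Lyapunov condition and to call a backup controller when the test fails. Beckenbach, Osinenko and Streif \cite{BOS} proposed such a scheme for sampled systems with unknown parameters, based on an adaptive control Lyapunov function (CLF) \cite{KK}. Their analysis restricts the sampling time to
\begin{equation}\label{eq:old}
\delta\le \bar\nu/(10\bar\Delta).
\end{equation}
Here $\bar\nu$ measures the least decay rate outside a core ball. The constant $\bar\Delta$ collects the adaptation gain, bounds on the dynamics, and bounds on the gradient and Hessian of the critic. No smoothness constant of the backup controller enters $\bar\Delta$, which suits feedbacks that are learned or obtained by optimization.

Condition \eqref{eq:old} is severe when the certified decay is slow, as it is for weakly damped modes. The question addressed here is which power of $\bar\nu$ is really needed if the plant is smooth but nothing more is known about the Lyapunov function or the feedback. The answer depends on the number of inputs.

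\subsubsection*{Related work}

\paragraph{Sampled Lyapunov Control}
Sample-and-hold stabilization by a CLF goes back to \cite{CLSS}. Positive dwell times for event-triggered CLF controllers are established in \cite{PM}. The recent critic-based design \cite{Osi} imposes decay at the exact endpoint of each hold interval, for known plants and subject to feasibility. These results give sufficient conditions.

\paragraph{Redesign and Approximation}
A smooth feedback can be corrected by higher-order terms in $\delta$ \cite{NG}, also in adaptive control \cite{PABL}. Its trajectories can be reproduced to second order, whereas third-order matching requires Lie bracket conditions \cite{GWN,GW}. The error constants involve derivatives of the feedback. For measurable inputs, second-order time discretizations are studied in \cite{Vel}, and expansions in iterated integrals in \cite{GK}. The second-order estimate below is a routine use of the latter. The fourth-order estimate needs neither a regular feedback nor a bracket condition, and appears to be new.

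\paragraph{Lower Bounds}
The limits of sampled feedback in \cite{XG,ZAFH} are caused by unknown dynamics or disturbances. Those obtained here are caused by the hold alone. The examples use classical ingredients: the sign-definite obstruction to local controllability \cite{Sus}, the area term of Brockett's integrator \cite{Bro}, and oscillating feedback \cite{Cor}.

\paragraph{Adaptive Control}
Selecting models consistent with the data and counting mistakes is the approach of \cite{HLDY}. The count used below is an eluder dimension argument \cite{RVR}, carried out by the determinant exchange of \cite{AK}.

\subsubsection*{Contribution}
Let $m$ be the number of inputs and put
\[
\gamma=4\ \text{ if } m=1,\qquad \gamma=2\ \text{ if } m\ge2 .
\]
For the plants of Assumptions~\ref{asm:plant} and~\ref{asm:clf} below and small $\bar\nu$, the result is as follows.
\begin{itemize}
\item[] Every sampling time $\delta\le c\bar\nu^{1/\gamma}$ allows practical stabilization without knowledge of the parameter. For some polynomial plant in the class, no sampling time $\delta\ge C\bar\nu^{1/\gamma}$ allows it, whatever the controller.
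\end{itemize}
The main step is Lemma~\ref{lem:four}. It replaces a rough scalar input by a held one at a loss of only $O(\delta^4)$ in a given terminal cost.

Section~\ref{sec:pre} gives the setting and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:case} constructs the two plants that prove the lower bounds. The remaining proofs are in the appendix.

\subsubsection*{Notation}
$\ball_r$ is the closed Euclidean ball of radius $r$ about the origin, and $a^\pm=\max\{\pm a,0\}$. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the data $m,M,\alpha_1,\alpha_2,r^*,r,R,R^*$ fixed below. They never depend on $\delta$ or $\bar\nu$.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Setup}
Consider
\begin{equation}\label{eq:sys}
\dot x=\F(x,u,\theta):=f(x)+F(x)\theta+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
with $f(0)=0$ and $F(0)=0$. The parameter $\theta$ is an unknown element of a known compact set $\Theta\subset\R^p$. Fix $M\ge1$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, and core, target, starting and overshoot radii $0<r^*<r<R<R^*$ such that
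\[
\alpha_2(r^*)<\alpha_1(r),\qquad \alpha_2(R)<\alpha_1(R^*).
\]

\begin{asm}\label{asm:plant}
$n,p\le M$ and $\Theta\subset\ball_M$. The maps $f,F,g$ are $C^5$, and their derivatives of orders $0$ to $5$ are bounded by $M$ on $\ball_{2R^*}$.
\end{asm}

\subsection{Adaptive Control Lyapunov Function}
As in \cite{BOS}, the adaptive CLF does not depend on the parameter. Only the following properties are used.

\begin{asm}\label{asm:clf}
A $C^2$ function $V$ is known with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$, and with $\|\nabla V\|,\|\nabla^2V\|\le M$ on $\ball_{2R^*}$. For some $\bar\nu\in(0,1]$,
\[
\min_{\|u\|\le M}\langle\nabla V(x),\F(x,u,\theta)\rangle\le-\bar\nu
\qquad\text{for } r^*\le\|x\|\le R^*,\ \theta\in\Theta .
\]
\end{asm}

\subsection{Sample-and-Hold Framework}
An input is \emph{held} if it equals a constant $u_k$ on each interval $[k\delta,(k+1)\delta)$. The controller sees the samples $x_k=x(k\delta)$ exactly and may store them. The aim is that every trajectory from $\ball_R$ stays bounded and, after a uniform time, stays in $\ball_r$.

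For the design and its analysis, $f,F,g,V$ are multiplied by a fixed smooth cutoff that equals one on $\ball_{R^*}$ and vanishes outside $\ball_{2R^*}$. The derivative bounds then hold globally, with $C$ in place of $M$. This is harmless because the closed loop will be shown to stay in $\ball_{R^*}$.

Let $\Phi(x,u,\vartheta)$ be the state reached from $x$ after one sampling interval with input $u$ and parameter $\vartheta$. Fix a multiple $L$ of $2+4m(m-1)$ such that the planning horizon $\ell=L\delta$ lies in $[1,2]$.

\subsection{Algorithm}
The decay test uses a modification $W$ of $V$, in the spirit of the effective order of integration methods \cite{But}.

For $m=1$, a \emph{tail} is an integrable input $v$ on $[0,5\delta]$ that is constant on $[0,4\delta]$ and satisfies $|\int_0^tv|\le C_0\delta$ for all $t$. Given a model parameter $\vartheta$, let $W(x,v)$ be the value of $V$ at the state reached from $x$ under $v$. Tails only serve to define $W$ and are not applied to the plant. For $m\ge2$, the only tail is $v=0$, and $W(x,0)=V(x)$.

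\begin{dfn}\label{def:plan}
A \emph{plan} consists of a held input on $[0,\ell]$, bounded by $C_1$, and a tail $v'$. It is \emph{admissible} for $(x,v,\vartheta)$ if the model trajectory $\hat x$ from $x$ with parameter $\vartheta$ stays in $\ball_{R^*}$ and
\begin{align}
V(\hat x(t))&\le\max\{W(x,v)-\bar\nu t/2,\ \alpha_2(r^*)\}+C_1\delta,\qquad 0\le t\le\ell,\label{eq:plan1}\\
W(\hat x(\ell),v')&\le\max\{W(x,v)-\bar\nu\ell/2,\ \alpha_2(r^*)\}+C_1\delta^\gamma.\label{eq:plan2}
\end{align}
\end{dfn}

The constants $C_0,C_1$ come from Proposition~\ref{prp:plan}. Let $\Phi_4$ be the fourth-order Taylor polynomial of $\Phi$ in the time $\delta$. It is a polynomial of degree at most four in $\vartheta$. Choose $\eta=C\delta^5$ such that $\|\Phi-\Phi_4\|\le\eta$ for $\|u\|\le C_1$ and $\vartheta\in\Theta$, and put $n_p=\binom{p+4}{4}$.

\medskip
\noindent\textbf{Algorithm 1.} Start with any $\hat\theta\in\Theta$, with $v=0$ and with an empty memory.
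\begin{enumerate}
\item At the current sample $x$, let an arbitrary learner propose a plan. If it is not admissible for $(x,v,\hat\theta)$, take the backup plan of Proposition~\ref{prp:plan} instead.
\item Apply the planned input. Call step $k$ a \emph{mistake} if
\[
\|x_{k+1}-\Phi(x_k,u_k,\hat\theta)\|>(4n_p+1)\eta .
\]
At a mistake, store $(x_k,u_k,x_{k+1})$ and choose any $\hat\theta\in\Theta$ that predicts all stored transitions within $\eta$. Then set $v=0$ and return to 1).
\item If the plan ends without a mistake, set $v=v'$ and return to 1).
\end{enumerate}
The choice in 2) is always possible, since the true parameter qualifies.

\section{Main Results}\label{sec:main}

\subsection{Technical Preliminaries}
Assumptions~\ref{asm:plant} and~\ref{asm:clf} hold throughout this subsection, and $\delta\le c$.

Let $m=1$, fix $\vartheta\in\Theta$, and write $e^{zg}$ for the flow of $g$. The transformation of Goh \cite{Goh} sets $z(t)=\int_0^tu$ and $x=e^{zg}(y)$. It turns \eqref{eq:sys} into
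\begin{equation}\label{eq:goh}
\dot y=G(y,z):=\big(\partial_y e^{zg}(y)\big)^{-1}(f+F\vartheta)\big(e^{zg}(y)\big).
\end{equation}
For bounded $z$, the derivatives of $G$ up to order four are bounded. Held inputs correspond to \emph{splines}, meaning continuous paths $z$ that are affine on each sampling interval. Equation \eqref{eq:goh} also shows that
\begin{equation}\label{eq:W}
|W(x,v)-V(x)|\le C\delta,\qquad \|\nabla_xW\|,\ \|\nabla_x^2W\|\le C ,
\end{equation}
which is trivially true for $m\ge2$ as well.

Fix an initial value of $y$ and a terminal cost $U$ with $\|\nabla U\|,\|\nabla^2U\|\le C$. Let $J[z]$ be the value of $U$ at the endpoint of the solution of \eqref{eq:goh}.

\begin{lem}\label{lem:four}
Let $z:[0,\ell]\to\R$ be continuous, with $z(0)=0$ and $|z(t)-z(t')|\le C(|t-t'|+\delta)$. Suppose that $z$ is affine on $[0,4\delta]$ and on $[\ell-4\delta,\ell]$. Then there is a spline $\tilde z$ with the same end values, with slopes $O(1)$, and with
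\[
\sup|\tilde z-z|=O(\delta),\qquad J[\tilde z]\le J[z]+O(\delta^4).
\]
\end{lem}

The estimate is one-sided, and $\tilde z$ depends on $U$. The proof first smooths $z$, which lowers the cost where the Hamiltonian is sufficiently convex in $z$. Elsewhere, the loss is recovered by adding oscillations at the sampling scale.

\begin{prp}\label{prp:plan}
For every $m$ there are $C_0,C_1$ with the following property. For every $\vartheta\in\Theta$, every tail $v$ and every $x\in\ball_{R^*}$ with $V(x)\le\bar V:=\frac12(\alpha_2(R)+\alpha_1(R^*))$, an admissible plan exists.
\end{prp}

\begin{lem}\label{lem:mist}
Algorithm 1 makes at most $C\log(1/\delta)$ mistakes.
\end{lem}

\subsection{Practical Stability and Its Limits}

\begin{thm}\label{thm:up}
There is $c>0$ such that the following holds under Assumptions~\ref{asm:plant} and~\ref{asm:clf}. If $0<\delta\le c\bar\nu^{1/\gamma}$, then Algorithm 1 is well defined for every learner, every $\theta\in\Theta$ and every $x(0)\in\ball_R$. Its inputs are bounded by $C_1$, the state stays in $\ball_{R^*}$, and
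\[
x(t)\in\ball_r\qquad\text{for all } t\ge4\alpha_2(R)/\bar\nu .
\]
\end{thm}

\begin{thm}\label{thm:low}
Let $\alpha_1(s)=\frac14\log(1+s^2)$ and $\alpha_2(s)=s^2$. Fix $m$ and the radii, and let $M$ be sufficiently large. There is $C$ such that, for every sufficiently small $\bar\nu$, some polynomial plant satisfying Assumptions~\ref{asm:plant} and~\ref{asm:clf} has a parameter $\theta\in\Theta$ and an initial state in $\ball_R$ with the following property. For every $\delta\ge C\bar\nu^{1/\gamma}$, no held input, bounded or not, keeps the state in $\ball_r$ from some time on.
\end{thm}

Theorem~\ref{thm:low} concerns all input sequences, so it covers controllers that know $\theta$. Parametric uncertainty therefore has no effect on the optimal exponent.

\section{Case Study}\label{sec:case}
The two plants below prove Theorem~\ref{thm:low}. Each has a smooth, global, parameter independent CLF and a smooth globally stabilizing feedback. In both cases $\Theta=[-1,1]$, and $\C$ is identified with $\R^2$.

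\subsection{An Oscillator with One Input}
For $x=(\xi,z)\in\C\times\R$ and small $\eps>0$, consider
\[
\dot\xi=(i+z^2-\eps)\xi,\qquad \dot z=u+\theta\operatorname{Re}\xi .
\]
With $V=\|x\|^2/2$, the feedback $u=-\theta\operatorname{Re}\xi-(\eps+|\xi|^2)z$ gives $\dot V=-\eps\|x\|^2$. Hence the assumptions hold with $\bar\nu=\eps(r^*)^2$ and with $M$ independent of $\eps$.

Take $\theta=1$, $x(0)=(R,0)$ and any held input. While the solution exists, $\xi=\rho e^{it}$ with $\dot\rho/\rho=z^2-\eps$. Let $\eps\le1/4$ be so small that $Re^{-2\pi\eps}>r$.

Suppose that $\rho(2\pi j)\ge R$. Then $\rho>r$ during the following revolution. On $I=2\pi j+[\pi/2,3\pi/4]$ one has $\cos t\le0$, so between sampling instants
\[
-\ddot z=\rho\big(\sin t-(z^2-\eps)\cos t\big)\ge r(1-\eps)/\sqrt2\ge r/2 .
\]
Let $[t_0,t_0+h]\subset I$ have no sampling instant in its interior, and put $\chi=(t-t_0)^2(t_0+h-t)^2$. Two integrations by parts over this interval give
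\[
\frac r2\cdot\frac{h^5}{30}\le-\int\ddot\chi z\le\Big(\frac{4h^5}{5}\int z^2\Big)^{1/2},
\qquad\text{so}\qquad\int z^2\ge\frac{r^2h^5}{2880}.
\]
The sampling instants cut $I$ into at most $\pi/(4\delta)+2$ pieces. By convexity of $h^5$,
\[
\int_Iz^2\ge\frac{r^2}{2880}\Big(\frac\pi4\Big)^5\Big(\frac{\pi}{4\delta}+2\Big)^{-4}.
\]
This is at least $2\pi\eps$ if $\eps$ is small and $\delta\ge C\eps^{1/4}$. Then $\rho(2\pi(j+1))\ge R$, and by induction the state never enters $\ball_r$. This proves Theorem~\ref{thm:low} for $m=1$.

\subsection{An Oscillator with Two Inputs}
Let $\eps=1/N$ for a large integer $N$. For $x=(\xi,z)\in\C^2$ and $u\in\C$, consider the plant with $F=0$ given by
\[
\dot\xi=(i+E)\xi,\qquad\dot z=u,\qquad E=|z|^2-2\eps\operatorname{Im}(\bar zu).
\]

\emph{Held inputs.} If $z_c$ is the value of $z$ at the midpoint of a sampling interval, then over that interval
\[
\int E\ge\delta|z_c|^2+\frac{\delta^3}{12}|u_k|^2-2\eps\delta|z_c||u_k|
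\ge\delta\Big(\frac{\delta}{\sqrt3}-2\eps\Big)|z_c||u_k| .
\]
For $\delta\ge2\sqrt3\,\eps$, the sequence $|\xi(k\delta)|$ is therefore nondecreasing. Starting from $(R,0)$, no sample lies in $\ball_r$.

\emph{The Lyapunov function.} Write $\xi=\rho e^{i\phi}$, $a(\rho)=e^{-1/\rho^2}$ and $z^\circ=\eps a(\rho)e^{iN\phi}$. Since $a$ is flat at zero, $z^\circ$ is smooth in $\xi$, and its $j$th derivatives are $O(\eps^{1-j})$. Fix a smooth, compactly supported $\chi:\C\to[0,1]$ that equals one on $\ball_2$ and has $\|\nabla\chi\|\le1/2$. Put
\[
w=z-\chi(z/\eps)z^\circ,\qquad V=\tfrac12\log(1+\rho^2)+\tfrac12|w|^2 .
\]
From $|w-z|^2\le\eps^2\min\{1,\rho^2\}\le2\eps^2\log(1+\rho^2)$, one gets $\alpha_1(\|x\|)\le V\le\alpha_2(\|x\|)$ for $\eps\le1/2$. On the support of $\chi(z/\eps)$, the function $w$ and its first two derivatives are $O(\eps)$, $O(1)$ and $O(1/\eps)$. Elsewhere $w=z$. So the gradient and Hessian of $V$ are bounded on $\ball_{2R^*}$, uniformly in $\eps$.

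\emph{Its decay.} The real Jacobian $Y=\partial w/\partial z$ is within $1/2$ of the identity. Choose
\[
u=Y^{-1}\big(iN\chi(z/\eps)z^\circ-35w\big),\qquad\text{so that}\quad|u|\le2+70|w| .
\]
As $\dot\phi=1$ and $\dot\rho=\rho E$, this gives $\dot w=-35w-\eps\chi(z/\eps)\rho a'(\rho)e^{iN\phi}E$. Since $\rho a'(\rho)\le C\rho^2/(1+\rho^2)$,
\[
\dot V=\omega E-35|w|^2,\qquad \omega=\frac{\rho^2}{1+\rho^2}\big(1+O(\eps^2)\big).
\]
Take $\eps\le1/70$ so small that the last factor lies in $[1/2,2]$. If $|z|\le2\eps$, then $Y$ is the identity, $z=w+z^\circ$, and
\[
E=|w|^2-|z^\circ|^2+70\eps\operatorname{Im}(\overline{z^\circ}w)\le\tfrac32|w|^2-\tfrac12|z^\circ|^2 .
\]
If $|z|>2\eps$, then $|z^\circ|\le\eps\le|w|$ and $|z|\le2|w|$. Hence $E\le4|w|^2+4\eps|w|(2+70|w|)\le16|w|^2$. In both cases $E\le17|w|^2-\frac12|z^\circ|^2$, and so
\[
\dot V\le-|w|^2-\frac{\eps^2\rho^2a(\rho)^2}{4(1+\rho^2)} .
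\]
If $\|x\|\ge r^*$, then $\rho\ge r^*/2$ or $|w|\ge r^*/2-\eps$. For small $\eps$, this yields $\dot V\le-c\eps^2$.

Given a small $\bar\nu$, take $N=\lfloor\sqrt{c/\bar\nu}\rfloor$. Both assumptions then hold, and $2\sqrt3\,\eps\le C\bar\nu^{1/2}$. This proves Theorem~\ref{thm:low} for $m=2$. For $m>2$, append zero columns to $g$.

\begin{rem}
In continuous time this plant is damped by moving $z$ along a circle of radius $O(\eps)$ with angular frequency $1/\eps$. The area swept out outweighs the term $|z|^2$. With a long hold this fails at every amplitude. A scalar path sweeps no area, which is why the obstruction needs two inputs.
\end{rem}

\section{Conclusion}
For plants with five bounded derivatives and a parameter independent CLF with bounded Hessian, the linear requirement \eqref{eq:old} can be relaxed to a fourth root for one input and to a square root for several. In the worst case it can be relaxed no further.

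The improvement uses a different controller from that of \cite{BOS}. It plans ahead, needs exact samples, and may exceed the input bound $M$ by a constant factor. Plants that are only $C^1$, which \cite{BOS} allows, are not covered. In the two-input example the third derivatives of $V$ grow as $\bar\nu\to0$. Whether uniform bounds on them alone improve the exponent for several inputs is left open.

\appendix

The following expansion is the place where a scalar input is essential.

\begin{lem}\label{lem:exp}
Consider \eqref{eq:goh} on an interval of length at most two. Let the path $z_0$ be bounded by $C$ and $C$-Lipschitz, with solution $y$. Let $\dot\lambda=-G_y^\top\lambda$, with terminal value $\nabla U$ at the endpoint of $y$. Put $H=\langle\lambda,G(y,z)\rangle$ and $H_j=\partial_z^jH$, evaluated along $(y,\lambda,z_0)$. Let $d=O(\delta)$ be measurable, and suppose that its primitive $D$ from the left end is $O(\delta^2)$. Then
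\[
J[z_0+d]=J[z_0]+\int\big(H_1d+\tfrac12H_2d^2+\tfrac16H_3d^3\big)\diff t+O(\delta^4).
\]
\end{lem}

\begin{IEEEproof}
Let $y+y_1$ be the perturbed solution. Gronwall's inequality gives $y_1=O(\delta)$, so $\dot y_1=G_yy_1+G_zd+O(\delta^2)$. Since $G_z$ is Lipschitz along the base path, $y_2=y_1-G_zD$ satisfies $\dot y_2=G_yy_2+O(\delta^2)$ with zero initial value. Thus $y_2$, $\dot y_2$ and $y_1$ are $O(\delta^2)$.

The change of $J$ is now the terminal value of $\langle\lambda,y_1\rangle$, up to $O(\delta^4)$. Moreover,
\[
\frac{\mathrm d}{\mathrm dt}\langle\lambda,y_1\rangle=H_1d+\tfrac12H_2d^2+\tfrac16H_3d^3+\lambda^\top G_{yz}\,y_1d+O(\delta^4).
\]
Here $y_1d=G_z\frac{\mathrm d}{\mathrm dt}(D^2/2)+y_2\dot D$, and the coefficients are Lipschitz in time. One integration by parts shows that the mixed term has integral $O(\delta^4)$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:four}]
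Measure both time and paths in units of $\delta$. Slopes are unchanged, time $\tau$ runs over $[0,L]$, and the sampling intervals are the cells $[k,k+1]$. Since $L=O(1/\delta)$, errors of $O(\delta^2)$ per cell add up to $O(\delta)$.

\emph{Step 1: decomposition.} Let $\Lambda(\tau)=(1-|\tau|)^+$ and
\begin{align*}
\varphi(\tau)&=\tfrac12\operatorname{sgn}(\tau)\Lambda(\tau)-\tfrac1{12}\big(\Lambda(\tau-1)-\Lambda(\tau+1)\big),\\
\psi(\tau)&=\Lambda(\tau-1)-2\Lambda(\tau)+\Lambda(\tau+1).
\end{align*}
Write $\varphi_k,\psi_k$ for their translates by $k$. Both functions are orthogonal to affine functions, so they have second primitives supported in $[-2,2]$.
\begin{itemize}
\item The second primitive of $\varphi$ has integral $0$ and values $\frac1{72},0,-\frac1{72}$ at $-1,0,1$.
\item The second primitive of $\psi$ has integral $1$ and values $\frac16,\frac23,\frac16$ at these points.
\end{itemize}
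Furthermore, $\varphi$ has a unit jump at zero, and $\psi$ is an even spline with $\int\psi^2=\frac83$ and $\int\psi^3=-2$.

Let $z^\flat$ be the least-squares affine fit of $z$ on each cell separately, and let $\sigma_k$ be its jump at $k$. Put
\[
d_0=z-z^\flat,\qquad d_1=\sum_k\sigma_k\varphi_k,\qquad d=d_0+d_1,\qquad z_0=z-d .
\]
Then $z_0$ is a spline. Let $u_k$ be its slope on $[k,k+1]$ and let $s_k=u_k-u_{k-1}$. Define
\[
b_k=\tfrac12\int_k^{k+1}(\tau-k-\tfrac12)^2d_0\diff\tau,\qquad e_k=b_k-\frac{s_k}{16},\qquad\zeta=\sum_ke_k\psi_k .
\]
The quantities $d_0,\sigma_k,u_k,e_k$ are $O(1)$, and so are $d$, $\zeta$ and their primitives. Collect the local data in
\[
q_k=\big(d_0(k+\cdot),\sigma_k,s_k\big)\in L^2(0,1)\times\R^2 .
\]
As $z$ is affine on the first and last four cells, $q_k=0$ unless $2\le k\le L-2$. In particular, $d$ and $\zeta$ vanish at $0$ and $L$. Sums over $k$ are taken over this range.

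\emph{Step 2: the cost.} Apply Lemma~\ref{lem:exp} with base path $z_0$. For any perturbation $\omega$ that is bounded and has a bounded primitive,
\[
J[z_0+\omega]=J[z_0]+\delta^3\Psi[\omega]+O(\delta^4),\qquad
\Psi[\omega]=\int_0^L\big(h\omega+\tfrac12Q\omega^2+\tfrac16T\omega^3\big)\diff\tau,
\]
where $h=H_1/\delta$, $Q=H_2$ and $T=\delta H_3$. It suffices to find such an $\omega$ that is a spline, vanishes at both ends and has $\Psi[\omega]\le\Psi[d]+O(\delta)$.

Let $\mathcal D=\langle\nabla_\lambda H,\nabla_y\rangle-\langle\nabla_yH,\nabla_\lambda\rangle$ be the Poisson bracket with $H$. The derivative in the original time along the base path is $\mathcal D+u_k\partial_z$. Also $\partial_z\mathcal DH_1=\mathcal DH_2$, because the bracket of $H_1$ with itself vanishes. Put $A=\delta\mathcal D^2H_1$ and $S=\delta\mathcal DH_2$. Inside cell $k$,
\[
h'=\mathcal DH_1+u_kQ,\qquad h''=A+2Su_k+Tu_k^2,\qquad Q'=S+Tu_k .
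\]
The functions $A,S,T$ are $O(\delta)$ and have Lipschitz constants $O(\delta^2)$. Write $A_k,S_k,T_k,Q_k$ for values at $\tau=k$, and put
\[
c_k=A_k+2S_ku_k+T_ku_k^2,\qquad\beta_k=|S_k|+|T_k| .
\]
Then $h'$ jumps by $Q_ks_k$ at $k$. Within a bounded distance of $k$,
\begin{equation}\label{eq:Q}
Q(\tau)=Q_k+S_k(\tau-k)+O(|T_k|+\delta^2).
\end{equation}

On the four cells around $k$ one has $h''=c_k+O(\epsilon_k)$, where $\epsilon_k=\delta^2+\beta_k(|s_{k-1}|+|s_k|+|s_{k+1}|)$. Taylor's formula gives the first of the following identities, and two integrations by parts give the others:
\begin{align*}
\int_k^{k+1}hd_0&=c_kb_k+O(\delta^2),\\
\int h\varphi_k&=\tfrac1{72}(Q_{k-1}s_{k-1}-Q_{k+1}s_{k+1})+O(\epsilon_k),\\
\int h\psi_k&=\tfrac16(Q_{k-1}s_{k-1}+4Q_ks_k+Q_{k+1}s_{k+1})+c_k+O(\epsilon_k).
\end{align*}

In $\Psi[\zeta]-\Psi[d]$, the terms with $c_k$ add up to $\sum c_k(e_k-b_k)=-\frac1{16}\sum c_ks_k$. This sum telescopes. Indeed, with $\Pi_k(u)=A_ku+S_ku^2+T_ku^3/3$,
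\[
c_ks_k=\Pi_k(u_k)-\Pi_{k-1}(u_{k-1})+O(\delta^2+\beta_ks_k^2),\qquad\Pi_k(u_k)=O(\delta).
\]
The cubic terms of $\Psi[\zeta]$ and $\Psi[d]$ are $O(\delta+\sum\beta_k\|q_k\|^2)$, because $\zeta$ and $d$ are bounded. By \eqref{eq:Q}, freezing $Q$ locally in the remaining terms causes an error of the same size. Therefore
\begin{equation}\label{eq:band}
\Psi[\zeta]-\Psi[d]=\sum_{|k-j|\le3}Q_kP_{k-j}(q_k,q_j)+O\Big(\delta+\sum_k\beta_k\|q_k\|^2\Big).
\end{equation}
Here the $P_l$ are fixed bounded bilinear forms, obtained by expanding
\begin{align*}
P(q)&=\sum_{|k-j|\le3}P_{k-j}(q_k,q_j)\\
&=\langle s,Be\rangle+\tfrac12\|\zeta\|^2-\tfrac1{72}\sum_k\sigma_k(s_{k-1}-s_{k+1})-\tfrac12\|d_0\|^2-\tfrac12\|d_1\|^2 .
\end{align*}
The norms are those of $L^2$ and $\ell^2$, and $B$ is convolution with $(\frac16,\frac23,\frac16)$. The orthogonality of $d_0$ and $d_1$ has been used.

\emph{Step 3: $P$ is negative definite.} Let $q$ be any finitely supported sequence whose first components are orthogonal to affine functions. Define $d_1,b,e,\zeta$ from it as above.

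The operator $B$ is the Gram matrix of the translates of $\Lambda$, and its Fourier symbol lies in $[\frac13,1]$. The nodal values of $\zeta$ are the second differences of $e$, and second differencing has a symbol of modulus at most $4$. Hence $\|\zeta\|^2\le16\langle e,Be\rangle$, and
\[
\langle s,Be\rangle+\tfrac12\|\zeta\|^2\le8\langle b,Bb\rangle-\tfrac1{32}\langle s,Bs\rangle\le8\|b\|^2-\tfrac1{96}\|s\|^2 .
\]
Since $d_0$ has mean zero on each cell, Cauchy--Schwarz gives $\|b\|^2\le\|d_0\|^2/720$. An affine function on a cell with end values $a,a'$ has squared norm at least $(a^2+a'^2)/6$. As $d_1$ has jumps $\sigma_k$, it follows that $\|d_1\|^2\ge\|\sigma\|^2/12$. Thus
\begin{equation}\label{eq:neg}
P(q)\le-\Big(\frac12-\frac1{90}\Big)\|d_0\|^2-\frac{\|s\|^2}{96}+\frac{\|s\|\|\sigma\|}{36}-\frac{\|\sigma\|^2}{24}\le-c\sum_k\|q_k\|^2,
\end{equation}
because $36^{-2}<4/(96\cdot24)$.

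\emph{Step 4: locating the loss.} In \eqref{eq:band}, replace $Q_k$ by $(Q_k^+Q_j^+)^{1/2}$. The difference is at most $Q_k^-+O(\beta_k+\delta^2)$ in modulus. Applying \eqref{eq:neg} to the sequence $(Q_k^+)^{1/2}q_k$ and using $\|q_k\|\le C$ gives
\begin{align*}
\Psi[\zeta]-\Psi[d]&\le\sum_k(C\beta_k-cQ_k^+)\|q_k\|^2+C\sum_kQ_k^-+C\delta\\
&\le C\sum_k(N\beta_k-Q_k)^++C\delta
\end{align*}
for a fixed integer $N$.

If $N+2\le k\le L-N-2$, then \eqref{eq:Q} shows that one of $j=k\pm N$ satisfies
\[
N\beta_k-Q_k\le C|T_j|-Q_j+C\delta^2 .
\]
Each $j$ is used at most twice. For the at most $2N$ remaining indices, use $\beta_k=O(\delta)$. Hence, for some constant $C_2$,
\begin{equation}\label{eq:loss}
\Psi[\zeta]-\Psi[d]\le C_2\sum_{k=2}^{L-2}(C_2|T_k|-Q_k)^++C\delta .
\end{equation}

\emph{Step 5: recovering the loss.} Choose a residue class modulo four that carries at least a quarter of the sum in \eqref{eq:loss}. For $k$ in this class, the supports of the $\psi_k$ lie in $[0,L]$ and have disjoint interiors, so their effects on $\Psi$ add. Adding $a\psi_k$ to $\zeta$ changes $\Psi$ by $w_1a+w_2a^2+w_3a^3$. By \eqref{eq:Q} and the evenness of $\psi$,
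\[
w_2=\tfrac12\int(Q+T\zeta)\psi_k^2=\tfrac43Q_k+O(|T_k|+\delta^2),\qquad w_3=-\tfrac13T_k+O(\delta^2).
\]
For $K>0$, the average of this change over $a=\pm2K$ and $a=\mp K$, with weights $\frac13$ and $\frac23$, is $2K^2(w_2\pm Kw_3)$. So for some $a_k\in\{0,\pm K,\pm2K\}$ the change is at most
\[
-\tfrac83K^2\big((K/4-C)|T_k|-Q_k\big)^++C(K^2+K^3)\delta^2 ,
\]
with $C$ independent of $K$. For a sufficiently large constant $K$, these gains cancel the sum in \eqref{eq:loss}. Then $\omega=\zeta+\sum a_k\psi_k$ has the properties required in Step 2, and $\tilde z=z_0+\omega$ proves the lemma.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prp:plan}]
Put $b=g^\top\nabla V$ and
\[
\kappa=-Mb/\max\{\|b\|,\ \bar\nu/(2M)\}.
\]
This feedback is Lipschitz, although its Lipschitz constant will not be used. It satisfies $\|\kappa\|\le M$ and $\langle b,\kappa\rangle\le-M\|b\|+\bar\nu/2$. By Assumption~\ref{asm:clf}, it gives $\dot V\le-\bar\nu/2$ for $r^*\le\|x\|\le R^*$. A $\kappa$-trajectory that starts in $\ball_{R^*}$ with $V<\alpha_1(R^*)$ therefore stays in that ball and satisfies
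\begin{equation}\label{eq:ref}
V(x(t))\le\max\{V(x(0))-\bar\nu t/2,\ \alpha_2(r^*)\}.
\end{equation}
The $\kappa$-trajectories used below have $V\le\bar V+O(\delta)$, so they keep a distance at least $c$ from the boundary of $\ball_{R^*}$.

\emph{Case 1: $m\ge2$.} Let $u$ be the input along the $\kappa$-trajectory from $x$. Divide $[0,\ell]$ into blocks of $2+4m(m-1)$ sampling intervals. On each block, let $z$ be the primitive of $u$ from the left end. Write $u^0=1$ and $g_0=f+F\vartheta$, and let $u^i$ and $g_i$ be the components of $u$ and the columns of $g$. For any bounded input, the state increment over the block is
\[
\sum_{i=0}^mg_i\int u^i+\sum_{i,j=0}^m(\partial_xg_j)g_i\iint_{t<t'}u^i(t)u^j(t')+O(\delta^3),
\]
with the fields evaluated at the initial state of the block. These integrals are determined by the final value of $z$, by $\int z\diff t$, and by the areas $\frac12\int(z^i\diff z^j-z^j\diff z^i)$.

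All three can be matched by a spline. First take one that reaches the final value of $z$ after two steps and then rests. Choose its value after the first step to match $\int z\diff t$. Next, for each pair $i<j$, use eight resting steps to traverse a square in the $(i,j)$-plane and then its point reflection about the resting point. The contributions to $\int z\diff t$ cancel, while the areas add. The area to be supplied is $O(\delta^2)$, so the sides are $O(\delta)$ and all slopes are $O(1)$.

By the discrete Gronwall inequality, the held trajectory is within $O(\delta^2)$ of the $\kappa$-trajectory at the ends of blocks, and within $O(\delta)$ at all times. Now \eqref{eq:ref} gives \eqref{eq:plan1} and \eqref{eq:plan2}.

\emph{Case 2: $m=1$.} As a reference, apply the tail $v$ from $x$ and then the feedback $\kappa$ for time $\ell$. Let $z$ be the primitive of this input on $[0,\ell+5\delta]$. By \eqref{eq:ref}, the final value of $V$ is at most the maximum in \eqref{eq:plan2}.

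The path is first modified on $I=[\ell-9\delta,\ell+5\delta]$, where it is $M$-Lipschitz. Let $z_0$ be its least-squares affine fit on $I$. Replace the residual $z-z_0$ by $a\delta\psi(t/\delta-L+6)$, where $a\ge0$ is chosen to preserve the $L^2(I)$ norm. Both residuals are $O(M\delta)$ and orthogonal to affine functions.

Apply Lemma~\ref{lem:exp} on $I$, with base path $z_0$ and $U=V\circ e^{z(\ell+5\delta)g}$. Along an affine path, $\ddot H_1$ and $\dot H_2$ are bounded. The linear and cubic terms are thus $O(\delta^4)$ for either residual, and the two quadratic terms differ by $O(\delta^4)$. So $J$ changes by $O(\delta^4)$.

Restore the original values of $z$ at both ends of $I$ by linear ramps inside $I$. Take them so short that $J$ changes by at most a further $\delta^4$. The result $z_1$ is absolutely continuous and affine on $[\ell-4\delta,\ell+4\delta]$. Its derivative on $[\ell,\ell+5\delta]$, shifted to start at time zero, is a tail $v'$. The constant $C_0$ needed for this depends only on $M$, and not on the previous tail. Fix $C_0$ accordingly.

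The restriction of $z_1$ to $[0,\ell]$ satisfies the hypotheses of Lemma~\ref{lem:four}. Use the terminal cost $U(y)=W(e^{z_1(\ell)g}(y),v')$, which is allowed by \eqref{eq:W}. The slopes of the resulting spline form a bounded held input that satisfies \eqref{eq:plan2}. The spline is within $O(\delta)$ of $z$. By \eqref{eq:goh}, its trajectory is within $O(\delta)$ of the reference. It therefore stays in $\ball_{R^*}$ and satisfies \eqref{eq:plan1}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:mist}]
Suppose that step $k$ is a mistake, made with the estimate $\hat\theta$. For a suitable unit vector $e$, the polynomial
\[
\pi_k(\vartheta)=\langle e,\Phi_4(x_k,u_k,\vartheta)-x_{k+1}\rangle
\]
satisfies $\pi_k(\hat\theta)>4n_p\eta$. It has bounded coefficients and lies in the $n_p$-dimensional space of polynomials of degree at most four.

Let $\mathcal P$ consist of the polynomials of all earlier mistakes, together with the $n_p$ monomials multiplied by $\eta M^{-4}$. Every $\pi\in\mathcal P$ satisfies $|\pi(\hat\theta)|\le2\eta$. Choose $n_p$ members of $\mathcal P$ whose coefficient matrix has the largest absolute determinant, and expand $\pi_k$ in this basis. Evaluation at $\hat\theta$ shows that some coefficient exceeds $2$ in modulus. Exchanging the corresponding member for $\pi_k$ more than doubles the determinant.

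The largest determinant starts at $(\eta M^{-4})^{n_p}$ and never exceeds $C$. Hence there are $O(\log(1/\delta))$ mistakes.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:up}]
Consider an admissible plan, and let $W_0$ be the value of $W$ at its start. Until a mistake occurs, each step has prediction error $O(\delta^5)$. By the discrete Gronwall inequality, the samples stay within $O(\delta^4)$ of the model trajectory. At all times, including during a mistaken step, the distance is $O(\delta)$. So at time $t$ into the plan,
\begin{equation}\label{eq:during}
V\le\max\{W_0-\bar\nu t/2,\ \alpha_2(r^*)\}+C\delta .
\end{equation}
If a mistake ends the plan at time $t$, then by \eqref{eq:W} the next value of $W$ obeys a bound of the same form.

If the plan is completed, then \eqref{eq:plan2} and \eqref{eq:W} bound the next value of $W$ by
\[
\max\{W_0-\bar\nu\ell/2,\ \alpha_2(r^*)\}+C_3\delta^\gamma\le\max\{W_0-\bar\nu\ell/4,\ \alpha_2(r^*)+C_3\delta^\gamma\}
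\]
for some constant $C_3$. The inequality uses $\ell\ge1$ and $C_3\delta^\gamma\le\bar\nu/4$, which holds for small $c$.

By induction, a plan that starts at time $t$ after $j$ mistakes has
\[
W_0\le\max\{\alpha_2(R)-\bar\nu t/4,\ \alpha_2(r^*)+C_3\delta^\gamma\}+(j+1)C\delta .
\]
Together with Lemma~\ref{lem:mist} and \eqref{eq:during}, this gives
\[
V(x(t))\le\max\{\alpha_2(R)-\bar\nu t/4,\ \alpha_2(r^*)\}+C\delta\log(1/\delta),
\]
and the same bound holds along the model trajectories.

Decrease $c$ until the last term is below both $\bar V-\alpha_2(R)$ and $\alpha_1(r)-\alpha_2(r^*)$. The model trajectories lie in $\ball_{R^*}$ and have $V\le\bar V$, so they keep a fixed distance from its boundary. The true state is within $O(\delta)$ of them, so it too lies in $\ball_{R^*}$, and it has $V\le\bar V$. Proposition~\ref{prp:plan} thus applies at the start of the next plan, which closes the induction.

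Every plan lasts at least one step, so the closed loop is defined for all time. For $t\ge4\alpha_2(R)/\bar\nu$ one has $V(x(t))\le\alpha_1(r)$, and hence $x(t)\in\ball_r$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{BOS} L.~Beckenbach, P.~Osinenko, and S.~Streif, ``A stabilizing reinforcement learning approach for sampled systems with partially unknown models,'' arXiv:2208.14714, 2022.
\bibitem{KK} M.~Krsti\'c and P.~V. Kokotovi\'c, ``Control Lyapunov functions for adaptive nonlinear stabilization,'' \emph{Syst. Control Lett.}, vol.~26, 1995.
\bibitem{CLSS} F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
\bibitem{PM} A.~V. Proskurnikov and M.~Mazo Jr., ``Lyapunov event-triggered stabilization with a known convergence rate,'' arXiv:1803.08980, 2018.
\bibitem{Osi} P.~Osinenko, ``Continuous-time critic as a Lyapunov function: projected adaptation and cart-pole stabilization,'' arXiv:2610.09988, 2026.
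\bibitem{NG} D.~Ne\v{s}i\'c and L.~Gr\"une, ``Lyapunov-based continuous-time nonlinear controller redesign for sampled-data implementation,'' \emph{Automatica}, vol.~41, 2005.
\bibitem{PABL} R.~Postoyan, T.~Ahmed-Ali, L.~Burlion, and F.~Lamnabhi-Lagarrigue, ``On the Lyapunov-based adaptive control redesign for a class of nonlinear sampled-data systems,'' \emph{Automatica}, vol.~44, 2008.
\bibitem{GWN} L.~Gr\"une, K.~Worthmann, and D.~Ne\v{s}i\'c, ``Continuous-time controller redesign for digital implementation: a trajectory based approach,'' \emph{Automatica}, vol.~44, 2008.
\bibitem{GW} L.~Gr\"une and K.~Worthmann, ``Sampled-data redesign for nonlinear multi-input systems,'' in \emph{Geometric Control and Nonsmooth Analysis}. World Scientific, 2008.
\bibitem{Vel} V.~M. Veliov, ``On the time-discretization of control systems,'' \emph{SIAM J. Control Optim.}, vol.~35, 1997.
\bibitem{GK} L.~Gr\"une and P.~E. Kloeden, ``Higher order numerical schemes for affinely controlled nonlinear systems,'' \emph{Numer. Math.}, vol.~89, 2001.
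\bibitem{XG} F.~Xue and L.~Guo, ``On limitations of the sampled-data feedback for nonparametric dynamical systems,'' \emph{J. Syst. Sci. Complex.}, vol.~15, 2002.
\bibitem{ZAFH} M.~Zapf, B.~Andritsch, L.~Fridman, and M.~Horn, ``Implicit discretization of PID-like sliding-mode control with third-order output accuracy,'' arXiv:2611.17863, 2026.
\bibitem{Sus} H.~J. Sussmann, ``A general theorem on local controllability,'' \emph{SIAM J. Control Optim.}, vol.~25, 1987.
\bibitem{Bro} R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{Cor} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Syst.}, vol.~5, 1992.
\bibitem{HLDY} D.~Ho, H.~M. Le, J.~C. Doyle, and Y.~Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021, arXiv:2103.11055.
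\bibitem{RVR} D.~Russo and B.~Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{Proc. NeurIPS}, 2013.
\bibitem{AK} B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, 2008.
\bibitem{But} J.~C. Butcher, ``The effective order of Runge--Kutta methods,'' in \emph{Conference on the Numerical Solution of Differential Equations}. Springer, 1969.
\bibitem{Goh} B.~S. Goh, ``The second variation for the singular Bolza problem,'' \emph{SIAM J. Control}, vol.~4, 1966.
\end{thebibliography}

\end{document}
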